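# A Note on the Soundness of Inductive Generalization

Claude

*Autonomous unpublished manuscript*

Plotkin (1970) showed how to compute the least generalization of two clauses, and proposed it as a rule of induction. Such a rule can lead from true antecedents to a false conclusion. We ask whether, given a complete description of a finite world, one can tell if it ever does so in that world.

Here is a world in which it does. A game has eleven positions, and the moves arrange them in three disjoint circuits of lengths 2, 3 and 6. The wins are the positions on the two short circuits.

Any position which can recur after two moves is a win.
Any position which can recur after three moves is a win.
Therefore any position which can recur after six moves is a win.

With $P$ for the moves and $W$ for the wins, these statements become:

$P(x,y)\wedge P(y,x)\supset W(x)$

$P(x,y)\wedge P(y,z)\wedge P(z,x)\supset W(x)$

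$P(x,x_1)\wedge P(x_1,x_2)\wedge\dots\wedge P(x_5,x)\supset W(x)$

The first two are true. The third is their least generalization, and is false.

Call a clause a *rule* if it has this form: one conclusion $W(x)$, any number of premises in $P$, and no function symbols or constants. Call a finite world *safe* if the least generalization of any two rules true in it is again true. Some worlds are safe. For instance, let there be a win $w$ and a loss $l$, with moves from $w$ to $w$ and from $w$ to $l$. The true rules are then just those subsumed by $P(x,y)\supset W(x)$.

Our main result (theorem 2) is that **it is undecidable whether a finite world is safe**. From a word in a finitely presented group we construct a world which is safe iff the word is not the identity. We also show (theorem 3) that there is one fixed finite world in which it is undecidable whether a given clause is the least generalization of two true ones. There all the clauses are function-free and consist of negative $P$-literals.

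Implication between clauses is undecidable (Schmidt-Schauss 1988), but that depends on function symbols. In our setting truth, subsumption and least generalization are all computable. The closest work on learning is that of ten Cate, Dalmau, Funk and Lutz (2023), who study the conjunctive queries fitting given examples. They show that one can decide whether there is a fitting query, a most specific one, a unique one, or a finite basis of most general ones. Safety asks whether the fitting queries are closed under least generalization, and so lies beyond that list.

There is also a connection with graph theory. A digraph $M$ is *multiplicative* if, whenever a product $A\times B$ has a homomorphism to $M$, so has $A$ or $B$ (Häggkvist et al. 1988). Hedetniemi's conjecture, refuted by Shitov (2019), said that complete graphs have this property among undirected graphs; see Zhu (2025) for a survey. Safety is a rooted form of multiplicativity, and theorem 3 concerns a form with two different targets. We do not settle whether multiplicativity itself is decidable, and have found no earlier undecidability result for these forms of it.

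Three ideas are borrowed.

- The use of homotopy to restrict the homomorphisms from a product comes from El-Zahar and Sauer (1985), Wrochna (2017) and Tardif and Wrochna (2019).
- Contractibility of curves was used to prove undecidability by Gafni and Koutsoupias (1999), and for maps of grids by Gao et al. (2018).
- Our lemma 2 is a right adjoint construction of the kind studied by Foniok and Tardif (2015).

The main new step is lemma 1.4, in which a single non-contractible curve excludes every fallacy, whatever the shape of the antecedents.

## PRELIMINARIES

A *digraph* is a non-empty finite set with a binary relation $P$. We write $P^2(x,z)$ when $P(x,y)$ and $P(y,z)$ for some $y$. For structures of any one kind, $A\to B$ means that there is a homomorphism from $A$ to $B$. Products are formed coordinatewise.

A *denial* is a function-free, constant-free clause whose literals all have the form $\neg P(x,y)$. We identify it with the digraph whose vertices are its variables and whose arcs are its literals. A rule is a denial with one literal $W(c)$ added, where $c$ is a variable, and we identify it with the rooted digraph $(A,c)$. Adding isolated vertices makes no difference.

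Subsumption is then the existence of a homomorphism, preserving the root if there is one. By theorem 3 of Plotkin (1970), the least generalizations of the denials $A$ and $B$ are the clauses equivalent to $A\times B$. Those of the rules $(A,c)$ and $(B,d)$ are the clauses equivalent to $(A\times B,(c,d))$.

A *world* is a digraph $M$ with a set $W$ of *winning* vertices. The other vertices are *losing*. The rule $(A,c)$ is false in the world iff some homomorphism from $A$ to $M$ takes $c$ to a losing vertex. The denial $A$ is false iff $A\to M$.

A *graph* will be finite and undirected, with every vertex adjacent to itself. We write $|X|$ for the simplicial complex whose simplices are the cliques of $X$. A walk in $X$ traces a path in $|X|$, and $\simeq$ denotes homotopy with the ends fixed. Homomorphisms preserve $\simeq$. All the topology we need is in Hatcher (2002).

Let $x_0,\dots,x_m$ and $y_0,\dots,y_n$ be walks in $X$ and $Y$. A *staircase* on them is a walk in $X\times Y$ from $(x_0,y_0)$ to $(x_m,y_n)$ which advances one of the two indices at each step. Any two staircases on the same walks are homotopic. Indeed, one passes from either to the other by exchanging consecutive steps, and each exchange takes place inside a clique $\{x_j,x_{j+1}\}\times\{y_k,y_{k+1}\}$.

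A *curve* is a pair $(Z,\lambda)$, where $Z$ is a graph and $\lambda$ is an induced cycle in $Z$ of length at least eight. It is *contractible* if $\lambda$ is null-homotopic in $|Z|$.

Completeness will always be with respect to many-one reductions. There is a finitely presented group whose word problem is $\Sigma_1$-complete (Novikov 1955, Boone 1959; see Rotman 1995, chapter 12). It follows that contractibility of curves is $\Sigma_1$-hard. Given a word, attach one end of a cylinder to the presentation complex along that word. Triangulate the result and subdivide it barycentrically twice. The complex is now $|Z|$, where $Z$ is its 1-skeleton. The free end of the cylinder is an induced cycle of length at least twelve, and it is null-homotopic iff the word is the identity.

## GRAPHS

A *marked graph* is a graph, possibly empty, with four sets of vertices $U_1,U_2,S,T$ such that $S\cup T\subseteq U_1\cap U_2$. Homomorphisms must preserve each of the four sets. A vertex is *full* if it is in $U_1\cap U_2$. A marked graph is *tight* if each of $S$ and $T$ is a clique or is empty.

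An *$i$-walk* is a walk inside $U_i$. A *12-walk* is a 1-walk followed by a 2-walk, and a *21-walk* is a 2-walk followed by a 1-walk. Either part may have length zero. The vertex where the parts meet is the *turn*, and it is full. A *crossing* is a walk from $S$ to $T$, so we may speak of 1-crossings, 12-crossings and so on.

We need three constructions.

*The paths $X_n^1$ and $X_n^2$.* For $n\geqslant2$, $X_n^i$ is the path $0,1,\dots,n$ with $S=\{0\}$ and $T=\{n\}$. Every vertex is in $U_i$, and only $0$ and $n$ are in $U_{3-i}$.

*The square $Q$.* Its vertices are the nine strings of length two over $\{0,\ast,1\}$. Two are adjacent unless, in some coordinate, one has $0$ and the other has $1$. The set $U_i$ consists of the strings whose $i$th coordinate is not $\ast$. We put $S=\{00\}$ and $T=\{11\}$.

*The marked graph $K$ of a curve $(Z,\lambda)$.* Let $D$ be a copy of $Q$ without $01$, and let $D'$ be a copy of $Q$ without $10$. Put primes on the vertices of $D'$ which contain $\ast$. Glue $D$ to $D'$ at $00$ and $11$, and nowhere else. The walks

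$$\gamma=(00,\ {\ast}0,\ 10,\ 1{\ast},\ 11),\qquad \gamma'=(00,\ 0{\ast}',\ 01,\ {\ast}1',\ 11)$$

together form an octagon. Number its vertices $o_0,\dots,o_7$ in cyclic order, beginning with $\gamma'$. Cut $\lambda$ into eight consecutive arcs $\lambda_0,\dots,\lambda_7$, each with at least one edge, so that neighbouring arcs share an end. To obtain $K$, add a disjoint copy of $Z$, with no marks, and join each $o_k$ to every vertex of $\lambda_k$.

*Theorem* 1

Let $K$ be the marked graph of a curve. The following are equivalent.

*1.* The curve is contractible.

*2.* $X_n^1\times X_n^2\to K$ for some $n\geqslant 2$.

*3.* There are tight marked graphs $X,Y$ with $X\not\to K$, $Y\not\to K$ and $X\times Y\to K$.

*4.* There are marked graphs $X,Y$ with $X\not\to Q$, $Y\not\to Q$ and $X\times Y\to K$.

*Proof.* Erasing primes and sending $Z$ to ${\ast}{\ast}$ gives a homomorphism $K\to Q$. An $i$-walk in $Q$ cannot change the $i$th coordinate, so neither $Q$ nor $K$ has a 1-crossing or a 2-crossing. Since $X_n^i$ is tight and has an $i$-crossing, *2* implies both *3* and *4*.

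Lemma 1.1 shows that *1* is equivalent to $\gamma\simeq\gamma'$. Lemma 1.2 finds crossings in any marked graph which fails to map to $Q$ or to $K$. Using these crossings, lemmas 1.3 and 1.4 derive $\gamma\simeq\gamma'$ from *4* and from *3* respectively. Finally, lemma 1.5 derives *2* from $\gamma\simeq\gamma'$. It remains to establish the five lemmas.

*Lemma* 1.1

*1.* The full vertices of $K$ are $00,01,10,11$, and no two of them are adjacent.

*2.* An $i$-walk in $K$ does not change the $i$th coordinate. Two $i$-walks with the same ends are homotopic.

*3.* Every 21-crossing of $K$ is homotopic to $\gamma$, and every 12-crossing to $\gamma'$.

*4.* $\gamma\simeq\gamma'$ iff the curve is contractible.

*Proof.* Part *1* is clear from the construction.

For *2*, the subgraph induced on $U_1$ is the disjoint union of the two paths

$$(0{\ast},\ 00,\ 0{\ast}',\ 01)\quad\text{and}\quad(10,\ 1{\ast},\ 11,\ 1{\ast}').$$

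The subgraph induced on $U_2$ is the disjoint union of

$$({\ast}0',\ 00,\ {\ast}0,\ 10)\quad\text{and}\quad(01,\ {\ast}1',\ 11,\ {\ast}1).$$

Two walks with the same ends in a path are homotopic.

For *3*, the turn of a 21-crossing has second coordinate $0$ and first coordinate $1$, so it is $10$. Now apply *2* to each half. In the same way the turn of a 12-crossing is $01$.

For *4*, we list the cliques of $K$. One which misses $Z$ lies in $D$ or in $D'$. One which meets $Z$, but is not inside it, is contained in a triangle of one of two kinds:

- $o_k$ with an edge of $\lambda_k$;
- $o_k$ and $o_{k+1}$ with the common end of $\lambda_k$ and $\lambda_{k+1}$ (indices modulo 8).

Here we use the fact that $\lambda$ is induced. These triangles form an annulus whose boundary circles are the octagon and $\lambda$. Thus $|K|$ is the union of $|Z|$, the annulus, $|D|$ and $|D'|$.

The complex $|D|$ is a cone with apex ${\ast}{\ast}$, and it meets the other three pieces exactly in the path $\gamma$. Both $|D|$ and $\gamma$ are contractible, so $|D|$ deformation retracts onto $\gamma$. Likewise $|D'|$ deformation retracts onto $\gamma'$. The annulus then retracts onto $\lambda$. Altogether $|K|$ deformation retracts onto $|Z|$, and the octagon is carried once round $\lambda$. ∎

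*Lemma* 1.2

*1.* If $X\not\to Q$, then $X$ has a 1-crossing or a 2-crossing.

*2.* If $X\not\to K$, then $X$ has both a 12-crossing and a 21-crossing.

*Proof.* Define $\alpha_i(x)$ to be $0$ if an $i$-walk joins $x$ to $S$, to be $1$ for the other $x$ in $U_i$, and to be $\ast$ outside $U_i$. Define $\beta_i(x)$ to be $1$ if an $i$-walk joins $x$ to $T$, to be $0$ for the other $x$ in $U_i$, and to be $\ast$ outside $U_i$. None of these functions takes the values $0$ and $1$ on adjacent vertices.

If $X$ has no 1-crossing and no 2-crossing, then $(\alpha_1,\alpha_2)$ is a homomorphism to $Q$. This proves *1*.

If $X$ has no 12-crossing, then $(\alpha_1,\beta_2)$ never takes the value $01$. On $S$ its first coordinate is $0$ and its second is not $\ast$, so its value there is $00$. On $T$ its value is similarly $11$. It is therefore a homomorphism to $D$, and so to $K$. If $X$ has no 21-crossing, $(\beta_1,\alpha_2)$ is a homomorphism to $D'$ in the same way. This proves *2*. ∎

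*Lemma* 1.3

If $X\not\to Q$, $Y\not\to Q$ and $X\times Y\to K$, then $\gamma\simeq\gamma'$.

*Proof.* By lemma 1.2, $X$ has an $i$-crossing $\xi$ and $Y$ has a $j$-crossing $\eta$, for some $i$ and $j$. If $i=j$, any staircase on them is an $i$-crossing of $X\times Y$. This is impossible, since $K$ has none.

So suppose that $i=1$ and $j=2$. The ends of $\xi$ and $\eta$ are full. Hence the staircase which runs through all of $\xi$ first is a 12-crossing, and the one which runs through all of $\eta$ first is a 21-crossing. They are homotopic. By lemma 1.1 their images in $K$ are homotopic to $\gamma'$ and $\gamma$ respectively. The case $i=2$, $j=1$ follows on exchanging $X$ and $Y$. ∎

*Lemma* 1.4

If $X$ and $Y$ are tight, $X\not\to K$, $Y\not\to K$ and $X\times Y\to K$, then $\gamma\simeq\gamma'$.

*Proof.* Let $h$ be a homomorphism from $X\times Y$ to $K$. By lemma 1.2, each of $X$ and $Y$ has a 12-crossing and a 21-crossing. In particular the sets $S_X,T_X,S_Y,T_Y$ are non-empty.

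By tightness, $S_X\times T_Y$ is a clique of full vertices. By part *1* of lemma 1.1, $h$ takes a single value $v$ on this clique, and $v$ is full.

Suppose that $v=00$, and fix $y$ in $T_Y$. Since $y$ is full and adjacent to itself, the map $x\mapsto h(x,y)$ preserves adjacency, $U_1$ and $U_2$. It sends $T_X$ to $11$ and $S_X$ to $v=00$. So $X\to K$, contrary to hypothesis. If $v=11$, fix $x$ in $S_X$. Then $y\mapsto h(x,y)$ shows in the same way that $Y\to K$. Hence $v$ is $10$ or $01$.

Suppose that $v=10$. Choose a 12-crossing of $X$ from $s$ to $t$ with turn $x$, and a 12-crossing of $Y$ from $s'$ to $t'$ with turn $y$. Let $\sigma$ and $\tau$ be the staircases on them with the following corners:

$$\sigma:\ (s,s'),\ (x,s'),\ (x,y),\ (t,y),\ (t,t');$$

$$\tau:\ (s,s'),\ (s,t'),\ (t,t').$$

All of $s,x,t,s',y,t'$ are full. So the first two legs of $\sigma$ lie in $U_1$ and the last two in $U_2$. Thus $h(\sigma)$ is a 12-crossing, and $h(\sigma)\simeq\gamma'$.

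Each leg of $\tau$ is a 12-walk, and $h(s,t')=v=10$. We apply part *2* of lemma 1.1 to their images.

- The image of the first leg runs from $00$ to $10$. Its turn has the first coordinate of $00$ and the second coordinate of $10$, so it is $00$. This image is therefore homotopic to $(00,{\ast}0,10)$.
- The image of the second leg runs from $10$ to $11$. Its turn has the first coordinate of $10$ and the second coordinate of $11$, so it is $11$. This image is therefore homotopic to $(10,1{\ast},11)$.

Hence $h(\tau)\simeq\gamma$. As $\sigma\simeq\tau$, we obtain $\gamma\simeq\gamma'$.

If $v=01$, use 21-crossings of $X$ and $Y$ instead. The same argument, with the indices 1 and 2 exchanged, gives $h(\sigma)\simeq\gamma$ and $h(\tau)\simeq\gamma'$. ∎

*Lemma* 1.5

If $\gamma\simeq\gamma'$, then $X_n^1\times X_n^2\to K$ for some $n\geqslant2$.

*Proof.* The vertices of the product are the pairs $(j,k)$ with $0\leqslant j,k\leqslant n$. Two are adjacent if they differ by at most one in each coordinate. The set $U_1$ consists of the sides $k=0$ and $k=n$, and $U_2$ of the sides $j=0$ and $j=n$. Also $S=\{(0,0)\}$ and $T=\{(n,n)\}$.

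As $\gamma\simeq\gamma'$, there is a continuous map $F:[0,1]^2\to|K|$ with these boundary values:

- the sides from $(0,0)$ to $(1,0)$ and from $(1,0)$ to $(1,1)$ trace the two halves of $\gamma'$;
- the sides from $(0,0)$ to $(0,1)$ and from $(0,1)$ to $(1,1)$ trace the two halves of $\gamma$.

The open stars of the vertices cover $|K|$. By Lebesgue's covering lemma, for large $n$ we can choose vertices $h(j,k)$ of $K$ with the following property. Every point of the square within $1/n$ of $(j/n,k/n)$ in each coordinate is sent by $F$ into the open star of $h(j,k)$.

Let $\Delta$ be the smallest simplex containing $F(j/n,k/n)$. Then $h(j,k)$ is a vertex of $\Delta$, and so is $h(j',k')$ for every neighbour $(j',k')$ of $(j,k)$. Thus $h$ preserves adjacency. If $(j,k)$ is on a side, $\Delta$ is a vertex or an edge of the corresponding half of $\gamma$ or $\gamma'$. If $(j,k)$ is a corner, $\Delta$ is a single vertex. Thus $h$ also preserves the marks. ∎

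With this the proof of theorem 1 is finished.

## CLAUSES

We now express marked graphs by means of the single letter $P$. Let $x$ be a vertex of a digraph $A$. Let $d^-(x)$ be the greatest $a\leqslant2$ such that a directed walk of length $a$ ends at $x$. Let $d^+(x)$ be the greatest $b\leqslant4$ such that a directed walk of length $b$ starts at $x$.

Form a graph on the vertices with $d^+(x)\geqslant2$, making $x$ and $x'$ adjacent when $P^2(x,z)$ and $P^2(x',z)$ for some $z$. Among these vertices, let $U_1$ consist of those with $d^-(x)\geqslant1$, and $U_2$ of those with $d^+(x)\geqslant3$. We complete the marking in two ways, the first of which uses a root $c$.

| | $S$: the full $x$ such that | $T$: the full $x$ such that |
|---|---|---|
| $\Gamma(A,c)$ | $P^2(x,c)$ | $P(x,c)$ and $d^+(c)\geqslant1$ |
| $\Gamma(A)$ | $d^-(x)=2$ | $d^+(x)=4$ |

The marked graph $\Gamma(A,c)$ is always tight. Any two members of $S$ are adjacent through $z=c$, and any two members of $T$ through a successor of $c$.

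Both constructions take homomorphisms to homomorphisms. A directed walk in a product is just a pair of directed walks of equal length, so

$$\Gamma(A\times B,(c,d))=\Gamma(A,c)\times\Gamma(B,d),\qquad \Gamma(A\times B)=\Gamma(A)\times\Gamma(B).$$

*Lemma* 2

From a non-empty marked graph $H$ one can compute a world $\Omega(H)$ and a digraph $\Omega_0(H)$ such that, for all $A$ and $c$:

*1.* The rule $(A,c)$ is false in $\Omega(H)$ iff $\Gamma(A,c)\to H$.

*2.* $A\to\Omega_0(H)$ iff $\Gamma(A)\to H$.

*Proof.* A *state* is a triple $(a,b,k)$, where $0\leqslant a\leqslant2$, $0\leqslant b\leqslant4$, and $k$ is a vertex of $H$, called its *colour*. We require that $k\in U_1$ if $a\geqslant1$ and $b\geqslant2$, and that $k\in U_2$ if $b\geqslant3$. A state is *full* if $a\geqslant1$ and $b\geqslant3$.

The vertices of $\Omega(H)$ are the triples $(\rho,I,J)$, where $\rho=(a,b,k)$ is a state, $I$ and $J$ are sets of states, and the colours occurring in $J$ are pairwise adjacent in $H$. There is an arc from $(\rho,I,J)$ to $(\rho',I',J')$, where $\rho'=(a',b',k')$, iff

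$$a'\geqslant\min(a+1,2),\qquad b\geqslant\min(b'+1,4),\qquad \rho\in I',\qquad I\subseteq J'.$$

The vertex $(\rho,I,J)$ is losing iff both of the following hold:

- every full state in $J$ has its colour in $S$;
- if $b\geqslant1$, every full state in $I$ has its colour in $T$.

The digraph $\Omega_0(H)$ is induced on those vertices for which both of the following hold:

- if $\rho$ is full and $a=2$, then $k\in S$;
- if $\rho$ is full and $b=4$, then $k\in T$.

Suppose that $g$ is a homomorphism to $H$ from $\Gamma(A,c)$ or from $\Gamma(A)$. Extend it arbitrarily to the other vertices of $A$, and put

$$\rho_x=(d^-(x),d^+(x),g(x)),\quad I_x=\{\rho_y: P(y,x)\},\quad J_x=\{\rho_y:P^2(y,x)\}.$$

Each $\rho_x$ is a state, because $g$ preserves $U_1$ and $U_2$. The colours in $J_x$ are pairwise adjacent, because $g$ preserves adjacency. The four conditions on arcs hold by definition, so $x\mapsto(\rho_x,I_x,J_x)$ is a homomorphism to $\Omega(H)$. The state $\rho_x$ is full iff $x$ is full. Since $g$ preserves $S$ and $T$, in the first case $c$ goes to a losing vertex, and in the second case the image lies in $\Omega_0(H)$.

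Conversely, let $x\mapsto(\rho_x,I_x,J_x)$ be any homomorphism from $A$ to $\Omega(H)$, with $\rho_x=(a_x,b_x,k_x)$. The first two conditions on arcs give $a_x\geqslant d^-(x)$ and $b_x\geqslant d^+(x)$, by induction on the length of a walk. Hence $x\mapsto k_x$ preserves $U_1$ and $U_2$, and full vertices have full states.

The other two conditions give $\rho_x\in I_y$ when $P(x,y)$, and $\rho_x\in J_z$ when $P^2(x,z)$. Hence $x\mapsto k_x$ preserves adjacency. If $c$ goes to a losing vertex, this map also preserves the sets $S$ and $T$ of $\Gamma(A,c)$. If the image lies in $\Omega_0(H)$, it preserves those of $\Gamma(A)$. ∎

*Lemma* 3

For $n\geqslant2$ and $i=1,2$, there are a rule $(A_n^i,c)$ and a denial $B_n^i$ such that each of $\Gamma(A_n^i,c)$ and $\Gamma(B_n^i)$ has homomorphisms to and from $X_n^i$.

*Proof.* Start with the vertices $0,\dots,n$ of $X_n^i$, which we call the *main* vertices. Add the following directed paths, in which all the other vertices are new.

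- For $1\leqslant j\leqslant n$, add a vertex $z_j$ and paths of length two to it from $j-1$ and from $j$.
- For each $j$ in $U_1$, add an arc from a vertex $j^-$ to $j$.
- For each $j$ in $U_2$, add a path of length three starting at $j$. Call its second vertex $j^+$.

To obtain $A_n^i$, add new vertices $u,c,w$ and the arcs $(0,u)$, $(u,c)$, $(n,c)$, $(c,w)$.

The vertices of $\Gamma(A_n^i,c)$ are the main vertices, the $j^-$, the $j^+$ and $u$. The main vertices are in $U_1$ and $U_2$ exactly as in $X_n^i$. No other vertex is full, since $d^-(j^-)=0$ and $d^+(j^+)=d^+(u)=2$. Therefore $S=\{0\}$ and $T=\{n\}$.

The only vertices of $A_n^i$ with two different $P^2$-predecessors are the $z_j$, $c$ and $w$. They give the edges $\{j-1,j\}$, $\{0,n^-\}$ and $\{n,u\}$ respectively. So the main vertices induce a copy of $X_n^i$. Sending $u$ to $n$, and all other non-main vertices to $0$, is a retraction onto this copy.

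To obtain $B_n^i$, add instead an arc from a new vertex to $0^-$, and lengthen the path of length three at $n$ by one arc. Now only the $z_j$ have two different $P^2$-predecessors. The main vertices again induce $X_n^i$, and every other vertex of $\Gamma(B_n^i)$ is adjacent only to itself. No vertex is in both $S$ and $T$, since $B_n^i$ has no directed walk of length six. Sending the non-main vertices in $T$ to $n$, and the other non-main vertices to $0$, is a retraction. ∎

*Theorem* 2

The set of safe finite worlds is $\Pi_1$-complete. In particular, no algorithm decides whether, in a given finite world, the least generalization of any two true rules is true.

*Proof.* The truth of a rule in a finite world is decidable. So the unsafe worlds can be enumerated by searching through pairs of rules.

Let $K$ be the marked graph of a curve. We show that the computable world $\Omega(K)$ is unsafe iff the curve is contractible.

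Suppose that $(A,c)$ and $(B,d)$ are true in $\Omega(K)$ and that their least generalization is false. By lemma 2, neither of the tight marked graphs $\Gamma(A,c)$ and $\Gamma(B,d)$ maps to $K$, but their product does. By theorem 1 the curve is contractible.

Conversely, suppose that it is contractible. By theorem 1, $X_n^1\times X_n^2\to K$ for some $n$, while neither factor maps to $K$. By lemmas 2 and 3, the rules $(A_n^1,c)$ and $(A_n^2,c)$ are true in $\Omega(K)$ and their least generalization is false. ∎

The result does not rest on vacuously true rules. With $\rho=(2,4,10)$, the vertex $(\rho,\{\rho\},\{\rho\})$ of $\Omega(K)$ is winning and has an arc to itself. So the premises of every rule are satisfied at some win.

*Theorem* 3

There is a finite digraph $M$ for which each of the following sets is $\Sigma_1$-complete.

*1.* The set of digraphs $C$ such that $A\times B\to C$ for some digraphs $A,B$ with $A\not\to M$ and $B\not\to M$.

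*2.* The set of denials which are least generalizations of two denials true in $M$.

*Proof.* The two sets are the same. Clearly *2* is contained in *1*. If $A$ and $B$ witness *1*, then the disjoint unions $A+C$ and $B+C$ are true in $M$. Their product is

$$A\times B+A\times C+C\times B+C\times C.$$

This maps to $C$, and $C$ maps to it diagonally. So $C$ is their least generalization.

The set *1* is evidently recursively enumerable. Take $M=\Omega_0(Q)$. Given a curve with marked graph $K$, take $C=\Omega_0(K)$. By lemma 2, $A$ and $B$ witness *1* for this $C$ iff

$$\Gamma(A)\not\to Q,\qquad\Gamma(B)\not\to Q,\qquad\Gamma(A)\times\Gamma(B)\to K.$$

If there are such $A$ and $B$, the curve is contractible by theorem 1. If the curve is contractible, then $B_n^1$ and $B_n^2$ are witnesses for some $n$, by theorem 1 and lemma 3. ∎

Every denial $C$ used in this reduction is false in $M$, since $\Gamma(C)\to K\to Q$.

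## AN EXAMPLE

Let $Z$ be a cycle $w_0,\dots,w_7$, let $\lambda$ be the whole of $Z$, and let $\lambda_k$ be the edge $w_kw_{k+1}$. Then $K$ has 22 vertices. The curve is not contractible, so $\Omega(K)$ is safe.

The safe world in our opening remarks had a most general true rule. Here no finite set of true rules suffices to subsume all the others. For if $(A,c)$ is true, then $\Gamma(A,c)$ has a crossing of some length $m$, by lemmas 2 and 1.2. When $n>m$ the path $X_n^1$ has no crossing as short as this, so $(A,c)$ does not subsume the true rule $(A_n^1,c)$.

Now add to $Z$ one vertex $y$ adjacent to all the $w_k$. The curve becomes contractible. The following array is a homomorphism from $X_7^1\times X_7^2$ to the new $K$, with the image of $(j,k)$ in column $j$ and row $k$.

$$\begin{matrix}
o_0&o_0&o_0&o_1&o_1&o_2&o_2&o_2\\
o_0&w_1&w_1&w_1&w_2&w_2&w_2&o_2\\
o_0&w_0&y&y&y&y&w_3&o_2\\
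o_7&w_0&y&y&y&y&w_3&o_3\\
o_7&w_7&y&y&y&y&w_4&o_3\\
o_6&w_7&y&y&y&y&w_4&o_4\\
o_6&w_6&w_6&w_6&w_5&w_5&w_5&o_4\\
o_6&o_6&o_6&o_5&o_5&o_4&o_4&o_4
\end{matrix}$$

The top row and right column trace $\gamma'$, and the left column and bottom row trace $\gamma$. In the new world the rules $(A_7^1,c)$ and $(A_7^2,c)$ are still true, and the array yields a counter-instance to their least generalization.

## FURTHER RESULTS

*The size of a fallacy.* No computable function of the size of an unsafe world bounds the size of the smallest pair of true rules with a false least generalization. Such a bound would make safety decidable.

*One antecedent given.* Given a finite world $M$ and a true rule $(A,c)$, one can decide whether $(A,c)$ has a false least generalization with some true rule. The argument is the usual one with exponential digraphs (El-Zahar and Sauer 1985).

Let $M^A$ have as vertices all maps from the vertices of $A$ to those of $M$. Put an arc from $f$ to $g$ when $P(f(x),g(x'))$ for every arc $(x,x')$ of $A$, and call $f$ losing when $f(c)$ is losing. The least generalization of $(A,c)$ and $(B,d)$ is false in $M$ iff $(B,d)\to(M^A,f)$ for some losing $f$. Any rule subsumed by a true rule is true. So a suitable true $(B,d)$ exists iff one of the finitely many rules $(M^A,f)$, with $f$ losing, is true in $M$. Theorem 2 thus depends on both antecedents being unknown.

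*Other languages.* Let the premises of rules use any fixed finite set of predicate letters other than $W$, still without function symbols or constants. Then safety is decidable iff no letter has more than one place.

If no letter has more than one place, there are finitely many rules up to equivalence, and they can be listed. Suppose instead that $R$ has at least two places. Given a world for $P$, interpret $R(x_1,\dots,x_k)$ as $P(x_1,x_2)$, and the other letters as always true. Replacing the $R$-literals of a rule in this way and deleting its other premises preserves truth and falsity. This operation commutes with least generalization and produces every rule in $P$. So the new world is safe iff the old one is.

*Equations in the lattice of clauses.* Take Plotkin's lattice in any language with a binary predicate letter $P$, function symbols now being allowed, and write $\leqslant$ for subsumption. A clause is a denial iff it subsumes $E=\{\neg P(x,x)\}$. By theorem 3 it is therefore undecidable, for a fixed clause $M$ and a given clause $C$, whether the system

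$$[A]\sqcap[B]=[C],\qquad A\leqslant E,\quad B\leqslant E,\qquad A\not\leqslant M,\quad B\not\leqslant M$$

has a solution in the two unknowns $A$ and $B$.

Two cases are left open. The worlds of theorem 2 have many losing positions, and we do not know whether safety is decidable when there is only one. Nor do we know whether safety for denials, which is the multiplicativity of digraphs, is decidable. The proof of theorem 2 does not carry over to that case, because the root is what makes $S$ and $T$ cliques in lemma 1.4.

## REFERENCES

Boone, W.W. (1959) The word problem. *Ann. Math.*, **70**, 207–65.

ten Cate, B., Dalmau, V., Funk, M. & Lutz, C. (2023) Extremal fitting problems for conjunctive queries. *Proc. 42nd ACM Symposium on Principles of Database Systems*. arXiv:2206.05080.

El-Zahar, M. & Sauer, N. (1985) The chromatic number of the product of two 4-chromatic graphs is 4. *Combinatorica*, **5**, 121–6.

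Foniok, J. & Tardif, C. (2015) Digraph functors which admit both left and right adjoints. *Discrete Math.*, **338**, 527–35.

Gafni, E. & Koutsoupias, E. (1999) Three-processor tasks are undecidable. *SIAM J. Comput.*, **28**, 970–83.

Gao, S., Jackson, S., Krohne, E. & Seward, B. (2018) Continuous combinatorics of abelian group actions. arXiv:1803.03872.

Häggkvist, R., Hell, P., Miller, D.J. & Neumann Lara, V. (1988) On multiplicative graphs and the product conjecture. *Combinatorica*, **8**, 63–74.

Hatcher, A. (2002) *Algebraic Topology.* Cambridge: Cambridge University Press.

Novikov, P.S. (1955) On the algorithmic unsolvability of the word problem in group theory. *Trudy Mat. Inst. Steklov*, **44**.

Plotkin, G.D. (1970) A note on inductive generalization. *Machine Intelligence 5*, pp. 153–63 (eds Meltzer, B. & Michie, D.). Edinburgh: Edinburgh University Press.

Rotman, J.J. (1995) *An Introduction to the Theory of Groups*, 4th edn. New York: Springer.

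Schmidt-Schauss, M. (1988) Implication of clauses is undecidable. *Theoret. Comput. Sci.*, **59**, 287–96.

Shitov, Y. (2019) Counterexamples to Hedetniemi's conjecture. *Ann. Math.*, **190**, 663–7.

Tardif, C. & Wrochna, M. (2019) Hedetniemi's conjecture and strongly multiplicative graphs. *SIAM J. Discrete Math.*, **33**. arXiv:1808.04778.

Wrochna, M. (2017) Square-free graphs are multiplicative. *J. Combin. Theory B*, **122**, 479–507.

Zhu, X. (2025) A survey on Hedetniemi's conjecture. arXiv:2502.16078.
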